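\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\AV{\operatorname{AV@R}}
\def\Rad{\mathfrak R}
\def\Reg{\mathcal R}
\def\ii{\mathrm i}

\title[Minimax Regret of Risk-Averse Welfare Maximization]{The Minimax Regret of Risk-Averse Welfare Maximization with Estimated Marginal Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Burgh and Melo (2026) bound the regret of a planner who applies a risk measure to conditional average welfare in a Roy model. Their main theorem takes the welfare function as known and, for general coherent risk measures, requires the Kusuoka weights to vanish near zero. We remove both conditions and find the resulting minimax rate. Suppose that welfare is identified from $s$-smooth functions of $d$ covariates. For every law-invariant coherent risk measure other than the mean that is finite on $L_p$ for some $p<2$, the minimax regret over policy classes of VC dimension $V$ is of exact order
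\[
\sqrt{V/n}+\Bigl(n\log\bigl(e+n^{d/(2s+d)}/V\bigr)\Bigr)^{-s/(2s+d)}.
\]
We also obtain the exact rate for mean--semideviation of every order. The upper bound extends to arbitrary policy classes through their Rademacher complexity. It is attained by a debiased rule whose regret can be of smaller order than the error of every estimator of the welfare function.
\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords---}} Treatment allocation, marginal treatment effect, coherent risk measures, minimax regret, nonsmooth functionals, Rademacher complexity.

\section{Introduction}

What does it cost a planner to protect the worst-off when she must also learn who they are? A risk-neutral planner with experimental data never needs to answer this question. Her objective is linear, and she attains regret $\sqrt{V/n}$ over a class of VC dimension $V$ without estimating any regression function \cite{KT}. Burgh and Melo \cite{BM} replace the mean by a risk measure $\rho$ of conditional average welfare, which they express through the marginal treatment effect (MTE). Their main result, Theorem~4.1 of the first version, retains the risk-neutral regret rate up to a constant that depends on $\rho$.

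That theorem has two restrictions. It treats conditional welfare as known, so that only the distribution of covariates is learned. For general coherent $\rho$, it also requires the mixing measures in the Kusuoka representation to be supported away from zero. The authors list first-stage estimation and mean--semideviation of order $p\ne1$ as open problems. A revised version adds the minimax rate $\sqrt{V/(n\beta)}$ for average value-at-risk at level $\beta$, together with guarantees for estimated welfare in which the first-stage error enters the regret. This paper determines how much of that error a planner must bear.

\medskip
\noindent\textbf{Contributions.}
There are three. First, we prove a regret bound that needs neither restriction (Theorem~\ref{thm:upper}). It covers every law-invariant concave risk measure that is finite on some $L_p$, $p<\infty$, as well as the $\varphi$-divergence measures of \cite{BM}. With known welfare it requires no smoothness. With estimated welfare it allows an unknown selection equation and an unknown covariate density, and it imposes no margin or density condition on the distribution of welfare.

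Second, we identify the exact cost of estimation (Theorem~\ref{thm:minimax}). Put $\gamma=s/(2s+d)$, so that $n^{-\gamma}$ is the best rate for estimating the welfare function \cite{Stone}. The cost in regret is $(n\ell)^{-\gamma}$, where $\ell\asymp\log(e+n^{d/(2s+d)}/V)$. Estimation noise can thus be partly averaged away, to an extent set by the number of effective regression parameters per dimension of the policy class.

Third, we show that this cost is universal. It is incurred under every coherent risk measure in our class except the mean. It is incurred even in a randomized experiment, and even when the only choice is between treating everybody and treating nobody.

\subsection{Related Literature}

Table~\ref{tab:lit} classifies the closest work by the planner's criterion and by the variable to which it is applied.

\begin{table}[h]
\centering\small
\begin{tabular}{lp{4.8cm}p{5.2cm}}
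\toprule
&\textbf{Realized outcomes or known welfare}&\textbf{Estimated conditional means}\\
\midrule
\textbf{Risk-neutral}&\cite{KT}&\cite{AW,SU}\\[4pt]
\textbf{Risk-averse}&\cite{BM,FQX,WLW}&Inference: \cite{Kallus}\newline Regret bounds: \cite{BM}, revised\newline Minimax regret: \textbf{this paper}\\
\bottomrule
\end{tabular}
\caption{The closest results on policy learning and evaluation.}\label{tab:lit}
\end{table}

For observed losses, Bartl and Tangpi \cite{BT} relate the estimation rate of a risk measure to its integrability. The exponent $1/\max\{2,p\}$ is familiar from distributionally robust learning \cite{DN}; see \cite{ARW} for VC classes. Our treatment of known welfare applies standard tools in the same spirit, and the main novelty lies in the estimated case. There, Kallus \cite{Kallus} obtains root-$n$ inference for the tail average of a conditional treatment effect whose distribution is regular at the relevant quantile.

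We also build on the estimation of nonsmooth functionals. The idea of estimating a smooth approximation without bias, and of proving lower bounds with moment-matching priors, is due to Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL}. Han, Jiao and Mukherjee \cite{HJM} show that $(n\log n)^{-s/(2s+1)}$ is the exact rate for the $L_1$ norm of a signal in Gaussian white noise over Nikolskii--Besov balls, and we adopt their smoothness classes. Band-limited kernels and alternatives that agree at low frequencies come from deconvolution \cite{Fan}. What we add is uniformity over policies with the sharp dependence on their complexity, a correction that needs no knowledge of the noise distribution, and one lower-bound construction for all risk measures.

\subsection{Organization}

Section~\ref{s2} sets up the model. Section~\ref{s3} constructs the rule, Section~\ref{s4} states the guarantees, and Section~\ref{s5} concludes. Appendix~\ref{app} contains the proofs.

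\section{Treatment Allocation under Risk Aversion}\label{s2}

\subsection{Causal Model}

We use the Roy model of \cite{SU,BM}. The planner observes an outcome $Y=DY_1+(1-D)Y_0$, a treatment $D$, and $Z=(Z_0,X)$, where $Z_0$ is an instrument and $X$ a vector of covariates. Their distribution is $P$.

\begin{ass}\label{a:roy}
$D=1\{\varepsilon\le v(Z)\}$ with $\varepsilon\mid Z\sim\operatorname{Uniform}(0,1)$, and $\EE[Y_a\mid Z,\varepsilon]=\operatorname{MTR}_a(X,\varepsilon)$ for $a=0,1$. The functions $w_a(x)=\int_0^1\operatorname{MTR}_a(x,u)\,du$ satisfy $|w_a|\le1$.
\end{ass}

The bound $1$ fixes the unit of welfare. The difference $w_1-w_0$ is the integrated MTE. A policy $\pi$ maps $Z$ to $\{0,1\}$ and yields conditional welfare
\[
w_\pi(Z)\triangleq w_{\pi(Z)}(X).
\]
The same notation is used for any pair of functions indexed by $a$. The planner must choose from a class $\Pi$, and suprema over $\Pi$ are assumed measurable. The next assumption is needed only when $w_0,w_1$ are unknown.

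\begin{ass}[Smooth Identification]\label{a:smooth}
For some $\kappa,s,L>0$ and $1<q<\infty$:
\begin{itemize}
\item[(i)] $X$ has a density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$.
\item[(ii)] $w_a(x)=\Psi_a(\theta(x))$, where $\theta(x)=\EE[O\mid X=x]$ for a known bounded vector $O=O(Y,D,Z)$. The known functions $\Psi_a:\R^{\dim O}\to[-2,2]$ have bounded continuous first and second derivatives.
\item[(iii)] Each coordinate $f$ of $\theta$ satisfies $\|\Delta_u^{\bar s}f\|_q\le L|u|^s$ for all $u\in\R^d$. Here $\Delta_u^{\bar s}$ is the difference of order $\bar s=\lfloor s\rfloor+1$ with step $u$, and the Lebesgue $L_q$ norm is taken where it is defined.
\end{itemize}
\end{ass}

Part (iii) describes a Nikolskii--Besov ball and is weaker than H\"older smoothness of order $s$.

\begin{exm}[Polynomial MTE with a Discrete Instrument]\label{ex:model}
Following \cite{BMW}, let $Z_0\in\{0,\dots,J\}$ with $J\ge1$, and let $\operatorname{MTR}_a(x,\cdot)$ be a polynomial of degree at most $J$. Fix $\kappa\le1/(J+2)$. Suppose that $|Y_a|\le1$, that $P(Z_0=j\mid X)\ge\kappa$, and that $0,v(0,x),\dots,v(J,x),1$ are pairwise at least $\kappa$ apart. Take
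\[
O=\bigl(1\{Z_0=j\}\,(1,\,D,\,DY,\,(1-D)Y)\bigr)_{0\le j\le J}.
\]
The polynomial $t\mapsto\int_0^t\operatorname{MTR}_1(x,u)\,du$ vanishes at $0$ and equals $\EE[DY\mid Z_0=j,X=x]$ at $v(j,x)$. By Lagrange interpolation, its value $w_1(x)$ at $t=1$ is a rational function of $\theta(x)$ whose denominator is bounded away from zero. The same holds for $w_0$. Multiplying by a smooth cutoff gives Assumption~\ref{a:smooth}(ii). We write $\mathcal P$ for the set of such models that also satisfy parts (i) and (iii).
\end{exm}

\subsection{Risk-Averse Welfare Maximization}

A concave risk measure is a monotone concave functional with $\rho(W+y)=\rho(W)+y$ for constants $y$. It is coherent if it is also positively homogeneous. We take $\rho$ to be law invariant on an atomless space, with $\rho(0)=0$, and apply it to distributions as well as to random variables. The regret of a policy is
\[
\Reg_\rho(\pi)\triangleq\sup_{\pi'\in\Pi}\rho(w_{\pi'})-\rho(w_\pi).
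\]
For $\alpha\in(0,1]$, the average value-at-risk is
\begin{equation}\label{eq:RU}
\AV_\alpha(W)=\frac1\alpha\int_0^\alpha F_W^{-1}(u)\,du=\sup_y\Bigl\{y-\frac1\alpha\EE(y-W)_+\Bigr\}.
\end{equation}
The supremum is attained in any compact interval that contains the values of $W$. For a probability measure $\mu$ on $(0,1]$, let $g_\mu(t)=\int\min\{1,t/\alpha\}\,\mu(d\alpha)$.

\begin{ass}[Kusuoka Tail Growth]\label{a:tail}
There are a set $\mathcal M$ of probability measures on $(0,1]$ and a penalty $\mathsf c:\mathcal M\to[0,\infty)$ such that, whenever $|W|\le1$,
\begin{equation}\label{eq:Kus}
\rho(W)=\inf_{\mu\in\mathcal M}\Bigl\{\int\AV_\alpha(W)\,\mu(d\alpha)+\mathsf c(\mu)\Bigr\}.
\end{equation}
Moreover, $G(t)\triangleq\sup_{\mu\in\mathcal M}g_\mu(t)\le\Lambda t^{1/p}$ for all $t\geq0$ and some $p,\Lambda\in[1,\infty)$.
\end{ass}

Unlike the tail control of \cite{BM}, this allows weight on every tail level, and it holds automatically on $L_p$.

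\begin{lem}\label{lem:class}
Assumption~\ref{a:tail} holds in each of the following cases.
\begin{itemize}
\item[(i)] $\rho$ is any law-invariant concave risk measure that is real-valued on $L_p$.
\item[(ii)] Representation \eqref{eq:Kus} holds with all $\mu\in\mathcal M$ supported on $[\alpha_{\min},1]$. Then $p=1$ and $\Lambda=1/\alpha_{\min}$.
\item[(iii)] $\rho(W)=\sup_y\{y-\EE\varphi^*(y-W)\}$, where $\varphi^*$ is convex and nondecreasing, $\varphi^*(0)=0$, $1\in\partial\varphi^*(0)$, and $\varphi^*$ is $L_\varphi$-Lipschitz on $[-2,2]$. Then $p=1$ and $\Lambda=L_\varphi$.
\end{itemize}
\end{lem}

Regret involves only variables bounded by $1$, so we may use \eqref{eq:Kus} as the definition of $\rho$ on $L_q$ for $q>p$. We have
\begin{equation}\label{eq:Lip}
|\AV_\alpha(W)-\AV_\alpha(W')|\le\alpha^{-1/q}\|W-W'\|_q,\qquad
\sup_{\mu\in\mathcal M}\int\alpha^{-1/q}\,d\mu\le L_\rho\triangleq\frac{\Lambda q}{q-p}.
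\end{equation}
The first bound follows from H\"older's inequality for quantile functions and holds for all $q\ge1$. The second follows by integrating $\mu((0,t])\le\Lambda t^{1/p}$. Thus $\rho$ is $L_\rho$-Lipschitz for the Wasserstein distance $\mathsf d_q$ of order $q$.

By concavity, $\rho(tW)/t$ increases as $t\downarrow0$ to a limit $\rho'(W)\le\EE W$. We borrow the following term from Segal and Spivak \cite{SS}.

\begin{dfn}
The risk measure $\rho$ is \emph{first-order risk averse} if $\rho'(W)<\EE W$ for some bounded $W$.
\end{dfn}

Every coherent $\rho$ other than the mean is first-order risk averse. The entropic risk measure is not.

\section{Debiased Estimation of Lower-Tail Welfare}\label{s3}

Noise spreads out the distribution of estimated welfare, and a risk-averse criterion mistakes this spread for inequality. We correct for it in the function $(y-w)_+$ that appears in \eqref{eq:RU}.

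The planner has $2n$ independent observations. The first $n$ supply $Z_1,\dots,Z_n$, with empirical distribution $P_n$. The others form the estimation sample. We write $\rho_n$ and $\AV_{\alpha,n}$ for evaluation under $P_n$. With independent random signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is $\Rad_n(\mathcal F)=\EE_\sigma\sup_{f\in\mathcal F}n^{-1}\sum_i\sigma_if(Z_i)$.

Let $\mathfrak r$ be a known upper bound on $\max\{n^{-1/2},\EE\Rad_n(\Pi)\}$. If $\Pi$ has VC dimension at most $V$, where $V\geq 1$, then $\Rad_n(\Pi)\le C_0\sqrt{V/n}$ for every sample and an absolute $C_0\ge1$ \cite[Cor.~2.2.8, Thm.~2.6.4]{VW}. In that case we take $\mathfrak r=C_0\sqrt{V/n}$. Define
\begin{equation}\label{eq:tune}
\gamma=\frac s{2s+d},\quad \lambda=\max\Bigl\{1,\frac{n^{-\gamma}}{\mathfrak r}\Bigr\},\quad \ell=1+\log\lambda,\quad r_n=(n\ell)^{-\gamma},\quad \alpha_0=\lambda^{-\gamma/2}.
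\end{equation}

\subsection{Local Scores}\label{s31}

Let $h$ be the largest power of $1/2$ not exceeding $(n\ell)^{-1/(2s+d)}$. Divide $[0,1]^d$ into $N=h^{-d}$ cubic cells $I$, and put $m=\lfloor\kappa nh^d/4\rfloor$. Fix an orthonormal basis of the polynomials on $[0,1]^d$ of degree less than $\bar s$ in each variable. Let $\mathbf b(x)$ be this basis evaluated at the rescaled position of $x$ in its cell. Set
\[
S=\bigl(\mathbf b(X)\mathbf b(X)^\top,\ \mathbf b(X)O^\top\bigr),\qquad \vartheta_I=(\Sigma_I,\Xi_I)=\EE[S\mid X\in I].
\]
The eigenvalues of $\Sigma_I$ are at least $\kappa^2$, so $\vartheta_I$ lies in a known compact subset of $\{\det\Sigma\ne0\}$. Fix a smooth cutoff with values in $[0,1]$ that equals $1$ on this set and has compact support in $\{\det\Sigma\ne0\}$. Let $\Psi_{a,x}(\Sigma,\Xi)$ be its product with $\Psi_a(\Xi^\top\Sigma^{-1}\mathbf b(x))$. The first two derivatives of $\Psi_{a,x}$ are bounded uniformly in $a,x,n$. For $x\in I$, the nonrandom function $\bar w_a(x)=\Psi_{a,x}(\vartheta_I)\in[-2,2]$ is a local polynomial approximation of $w_a(x)$.

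From the estimation sample, take the first two batches of $m$ observations in each cell. If this is impossible, choose any policy. Let $\hat\vartheta_I$ be the average of $S$ in the first batch, and let $S_{I1},\dots,S_{Im}$ be its values in the second. For $x\in I$, define
\begin{gather*}
\hat w_a(x)=\Psi_{a,x}(\hat\vartheta_I),\qquad
\xi_{aj}(x)=\nabla\Psi_{a,x}(\hat\vartheta_I)\cdot(S_{Ij}-\hat\vartheta_I),\\
\check w_a(x)=\hat w_a(x)+\frac1m\sum_{j=1}^m\xi_{aj}(x).
\end{gather*}
The scores $\xi_{aj}$ are bounded in absolute value by a known constant $b>0$.

\subsection{A Product Correction}

Let $\phi$ be a smooth even characteristic function supported on $[-1,1]$, such as the normalized self-convolution of a smooth even bump on $[-\frac12,\frac12]$. The corresponding random variable $\zeta$ is symmetric and has all moments. Put
\[
T=\sqrt{m\ell}/(2b),\qquad H(y)=\EE(y-\zeta/T)_+ .
\]
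Writing $\varpi=3.14159\ldots$ and $\bar\xi=m^{-1}\sum_j\xi_j$, define
\begin{equation}\label{eq:F}
F(y;\xi_1,\dots,\xi_m)=\frac{y-\bar\xi}2+\frac1{2\varpi}\int_\R\Bigl(1-\phi(t/T)\operatorname{Re}\Bigl[e^{-\ii ty}\prod_{j=1}^m\Bigl(1+\frac{\ii t\xi_j}m\Bigr)\Bigr]\Bigr)\frac{dt}{t^2}.
\end{equation}
The product is a fixed-length relative of the Poisson estimator of an exponential \cite{BPRF}.

\begin{lem}\label{lem:prod}
$F$ is affine in each $\xi_j$. If $\max_j|\xi_j|\le z$, then
\[
|F(y;\xi_1,\dots,\xi_m)-H(y-\bar\xi)|\le\frac{Tz^2}{2\varpi m}\exp\Bigl(\frac{T^2z^2}{2m}\Bigr).
\]
\end{lem}

Consequently, the expectation of $F$ at independent scores depends only on their means. Let $\hat H_a(y,x)=F(y-\hat w_a(x);\xi_{a1}(x),\dots,\xi_{am}(x))$ and $\mathcal Y=[-3,3]\cap n^{-1}\mathbb Z$. We estimate the tail averages of a policy by
\[
\hat A_\alpha(\pi)=
\begin{cases}
\displaystyle\max_{y\in\mathcal Y}\Bigl\{y-\frac1{\alpha n}\sum_{i=1}^n\hat H_{\pi(Z_i)}(y,X_i)\Bigr\},&\alpha>\alpha_0,\\[8pt]
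\AV_{\alpha,n}(\check w_\pi),&\alpha\le\alpha_0.
\end{cases}
\]
These estimates do not depend on $\rho$. The \emph{debiased risk-averse rule} is
\[
\hat\pi\in\arg\max_{\pi\in\Pi}\hat\rho(\pi),\qquad
\hat\rho(\pi)=\inf_{\mu\in\mathcal M}\Bigl\{\int\hat A_\alpha(\pi)\,\mu(d\alpha)+\mathsf c(\mu)\Bigr\}.
\]
A maximizer exists because $\hat\rho$ takes at most $2^n$ values.

\section{Regret Guarantees}\label{s4}

Unless stated otherwise, constants in upper bounds depend only on $p$ and on the quantities fixed in Assumption~\ref{a:smooth}. For $\epsilon\in(0,1]$, let
\[
\Omega_p(\epsilon)=
\begin{cases}\sqrt\epsilon,&p<2,\\ \bigl(\epsilon\log(e/\epsilon)\bigr)^{1/p},&p\ge2,\end{cases}
\]
and let $\Omega_p(\epsilon)=1$ for $\epsilon>1$.

\subsection{Uniform Convergence}

The first proposition controls the sampling of covariates. The second, which is the main step, controls the estimation of welfare.

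\begin{prop}\label{prop:known}
Let Assumption~\ref{a:tail} hold. Fix functions $f_0,f_1$ with values in $[-2,2]$, and put $\mathcal F=\{\pi\cdot(f_1-f_0):\pi\in\Pi\}$ and $U_n=\sup_{\pi\in\Pi}|\rho_n(f_\pi)-\rho(f_\pi)|$. For $\delta\in(0,1]$, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] $U_n\le C\,G\bigl(\EE\Rad_n(\mathcal F)+\sqrt{\log(e/\delta)/n}\bigr)$, where $C$ is absolute.
\item[(ii)] $U_n\le C\Lambda\,\Omega_p\bigl((V+\log(1/\delta))/n\bigr)$ if $\Pi$ has VC dimension at most $V$.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:first}
Let Assumptions~\ref{a:roy} and~\ref{a:smooth} hold. Then $\|\bar w_a-w_a\|_{L_q(P)}\le Cr_n$. Moreover, for $n\ge n_0$, with probability at least $1-1/n$,
\[
|\hat A_\alpha(\pi)-\AV_{\alpha,n}(\bar w_\pi)|\le C\alpha^{-1/q}r_n\qquad\text{for all }\pi\in\Pi,\ \alpha\in(0,1].
\]
\end{prop}

\subsection{Regret Bounds}

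\begin{thm}[Finite-Sample Regret]\label{thm:upper}
Let Assumptions~\ref{a:roy} and~\ref{a:tail} hold, and let $\delta\in(0,1]$.

\textnormal{(i) Known welfare.} Put $\mathcal F=\{\pi\cdot(w_1-w_0):\pi\in\Pi\}$. With probability at least $1-\delta$, every maximizer $\tilde\pi$ of $\rho_n(w_\pi)$ over $\Pi$ satisfies
\[
\Reg_\rho(\tilde\pi)\le C\,G\Bigl(\EE\Rad_n(\mathcal F)+\sqrt{\log(e/\delta)/n}\Bigr),
\]
where $C$ is absolute.

\textnormal{(ii) Estimated welfare.} Let Assumption~\ref{a:smooth} also hold, with $q>p$. With probability at least $1-\delta-1/n$,
\[
\Reg_\rho(\hat\pi)\le C\,G\Bigl(\EE\Rad_n(\Pi)+\sqrt{\log(e/\delta)/n}\Bigr)+C\Lambda\Bigl(n\log\bigl(e+n^{-\gamma}/\mathfrak r\bigr)\Bigr)^{-\gamma}.
\]

\textnormal{(iii) VC classes.} If $\Pi$ has VC dimension at most $V$, the term $G(\cdot)$ in both bounds may be replaced by $\Lambda\,\Omega_p((V+\log(1/\delta))/n)$.
\end{thm}

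In cases (ii) and (iii) of Lemma~\ref{lem:class}, we have $G(t)\le t/\alpha_{\min}$ and $G(t)\le L_\varphi t$. Part (i) then gives the two bounds of \cite[Theorem~4.1]{BM} up to an absolute constant, with tail control in its distribution-free form.

\subsection{Minimax Optimality}

The lower bound rests on the following property, which separates the mean from all other coherent risk measures in our class.

\begin{lem}[Hidden Inequality]\label{lem:hidden}
Let $\rho$ satisfy Assumption~\ref{a:tail} and be first-order risk averse. There are distributions $\nu_0,\nu_1$ on $\R$, with all moments finite and with characteristic functions that agree on $[-1,1]$, such that the mixtures $\nu_u=(1-u)\nu_0+u\nu_1$ satisfy $\rho'(\nu_u)<\rho'(\nu_0)$ for all $u\in(0,1]$.
\end{lem}

The planner strictly prefers $\nu_0$ to $\nu_1$, yet Gaussian noise makes the two almost indistinguishable. Let
\[
\Reg_n^*(\Pi)=\inf_{\pi_n}\sup_{P\in\mathcal P}\EE_P\,\Reg_\rho(\pi_n),
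\]
where $\mathcal P$ is the model of Example~\ref{ex:model}. The infimum is over all procedures, possibly randomized, that select an element of $\Pi$ from $2n$ observations.

\begin{thm}[Minimax Regret]\label{thm:minimax}
Let $\rho$ satisfy Assumption~\ref{a:tail} with $p<q$ and be first-order risk averse. The following hold for $n\ge n_0$, with $n_0$ and all constants depending only on $\rho$ and $\mathcal P$.

\textnormal{(i)} Suppose that $p<2$, or that $-\rho(-1_A)\ge c_0\Pr(A)^{1/p}$ for some $c_0>0$ and all events $A$. Then, uniformly over $1\le V\le n$,
\begin{equation}\label{eq:rate}
\sup_{\operatorname{VC}(\Pi)\le V}\Reg_n^*(\Pi)\asymp\Omega_p\Bigl(\frac Vn\Bigr)+\Bigl(n\log\Bigl(e+\frac{n^{d/(2s+d)}}V\Bigr)\Bigr)^{-s/(2s+d)},
\end{equation}
and $\hat\pi$ attains this rate.

\textnormal{(ii)} Every class $\Pi$ that contains the two constant policies and has VC dimension at most $n^{d/(2s+d)}$ satisfies $\Reg_n^*(\Pi)\ge c\,(n\log n)^{-s/(2s+d)}$.
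\end{thm}

\begin{cor}[Risk-Measure-Specific Rates]\label{cor}\leavevmode
\begin{itemize}
\item[(i)] Let $\rho\ne\EE$ be coherent and real-valued on $L_p$ with $p<\min\{2,q\}$, for example $\AV_\beta$ with $\beta<1$. Then \eqref{eq:rate} holds with first term $\sqrt{V/n}$.
\item[(ii)] Let $\rho(W)=\EE W-c_*\|(\EE W-W)_+\|_p$ with $c_*\in(0,1]$ and any $1\le p<q$. Then \eqref{eq:rate} holds.
\item[(iii)] Let $\rho\ne\EE$ be coherent and real-valued on $L_p$ with $p<\min\{2+d/s,\,q\}$. Then $\Reg_n^*(\Pi)\asymp(n\log n)^{-s/(2s+d)}$ for every fixed VC class that contains the two constant policies.
\end{itemize}
\end{cor}

\begin{rem}[Comparison with Plug-In Guarantees]
No estimator of an $s$-smooth regression function has worst-case $L_1$ error $o(n^{-\gamma})$ \cite{Stone}. A regret bound that is linear in that error is therefore at least of order $n^{-\gamma}$. For $p<2$, the rate \eqref{eq:rate} is $o(n^{-\gamma})$ exactly when $V=o(n^{d/(2s+d)})$.
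\end{rem}

\begin{rem}[Comparison with Risk Neutrality]
In the models used to prove Theorem~\ref{thm:minimax}(ii), treatment is randomized with known probabilities and the distribution of $Z$ is known. A risk-neutral planner has regret $O(\sqrt{V/n})$ there \cite{KT}. Any fixed amount of coherent risk aversion thus changes the exponent of $n$.
\end{rem}

\section{Conclusion and Extensions}\label{s5}

When conditional welfare is known, moderate risk aversion changes only the constant in the regret bound. When welfare must be estimated, it adds a nonparametric term. This term has the same order for all first-order risk-averse criteria, and policy complexity enters it through a logarithm.

Some questions are not settled here. The rule uses $s$ and a bound on the complexity of $\Pi$. The rates are sharp in $n$ and $V$ for fixed $\rho$, but we do not claim that the dependence on $\rho$ is sharp. Finally, although the upper bounds cover H\"older balls and the entropic risk measure, the lower bounds do not.

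\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:class}}

A law-invariant concave risk measure on an atomless $L_\infty$ that is continuous along bounded monotone sequences has the form \eqref{eq:Kus} for all bounded $W$ \cite[Thm.~4.62]{FS}. The penalty is nonnegative because $\rho(0)=0$. For such a representation, $u>0$ and $\Pr(A)=t$,
\begin{equation}\label{eq:test}
\rho(-u1_A)\le-u\,g_\mu(t)+\mathsf c(\mu).
\end{equation}

(i) A real-valued monotone concave functional on $L_p$ is continuous \cite[Prop.~3.1]{RS}. Hence the representation applies, and there is $\eta>0$ such that $\rho(W)\ge-1$ whenever $\|W\|_p\le\eta$. Measures with $\mathsf c(\mu)>3$ do not affect the infimum when $|W|\le1$, so we discard them. For the others, \eqref{eq:test} with $u=\eta t^{-1/p}$ gives $g_\mu(t)\le4t^{1/p}/\eta$.

(ii) This is immediate.

(iii) If $|W|\le1$, the condition $1\in\partial\varphi^*(0)$ makes the objective nondecreasing for $y\le-1$ and nonincreasing for $y\ge1$. Only the values of $\varphi^*$ on $[-2,2]$ then matter, so we may continue $\varphi^*$ linearly with slope $L_\varphi$ beyond $2$. The resulting $\rho$ is Lipschitz on $L_1$, and the representation applies. Taking $y=0$ gives $\rho(-u1_A)\ge-L_\varphi ut$. Letting $u\to\infty$ in \eqref{eq:test} yields $g_\mu(t)\le L_\varphi t$. \qed

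\subsection*{Proof of Lemma~\ref{lem:prod}}

We have $y_+=(y+|y|)/2$ and $|y|=\varpi^{-1}\int_\R(1-\cos ty)t^{-2}dt$. Therefore $H(y-\bar\xi)$ equals the right side of \eqref{eq:F} with the product replaced by $e^{\ii t\bar\xi}$. Since $|(1+\ii u)e^{-\ii u}-1|\le u^2/2$,
\[
\Bigl|\prod_j\Bigl(1+\frac{\ii t\xi_j}m\Bigr)-e^{\ii t\bar\xi}\Bigr|\le\Bigl(1+\frac{t^2z^2}{2m^2}\Bigr)^m-1\le\frac{t^2z^2}{2m}\exp\Bigl(\frac{t^2z^2}{2m}\Bigr).
\]
Dividing by $t^2$ and integrating over $|t|\le T$ proves the bound and shows that the integral in \eqref{eq:F} converges. Its integrand is affine in each $\xi_j$. \qed

\subsection*{Proof of Proposition~\ref{prop:known}}

(i) Let $Q$ be the argument of $G$. By contraction, the class $\{(y-f_\pi)_+:|y|\le2,\ \pi\in\Pi\}$ has Rademacher complexity at most $\Rad_n(\mathcal F)+2/\sqrt n$. As in \cite{BM}, symmetrization and McDiarmid's inequality give $\sup_{y,\pi}|(P_n-P)(y-f_\pi)_+|\le CQ$ with probability at least $1-\delta$. By \eqref{eq:RU},
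\[
|\AV_{\alpha,n}(f_\pi)-\AV_\alpha(f_\pi)|\le\min\{4,\,CQ/\alpha\}.
\]
Now integrate against $\mu\in\mathcal M$.

(ii) On $k\ge V$ points, the sets $\{f_\pi\le y\}$ produce at most $(ek/V)^V(k+1)$ patterns. They therefore form a class of VC dimension at most $8V$, as noted in \cite[Appendix~C]{BM}. The relative deviation inequality of \cite{LLS} states the following for such a class and $\nu,\delta'\in(0,1/2]$. With probability at least $1-\delta'$, every set $A$ in the class satisfies
\[
|P_n(A)-P(A)|\le C\sqrt{\frac{V\log(1/\nu)+\log(1/\delta')}{n\nu}}\,\bigl(P_n(A)+P(A)+\nu\bigr).
\]
Apply it with $\nu=2^{-k}$ and $\delta'=2^{-k}\delta$ for all $k\ge1$. Let $\epsilon=(V+\log(1/\delta))/n$ and $t=\max\{P_n(A),P(A)\}$. If $t>0$, choosing $k$ with $2^{-k}<t\le2^{1-k}$ gives
\[
|P_n(A)-P(A)|\le Ct\min\bigl\{1,\sqrt{\epsilon\log(e/t)/t}\bigr\}.
\]
Each $g_\mu$ is concave and nondecreasing with $g_\mu(0)=0$, so $g_\mu(t)-g_\mu(t')\le g_\mu(t)(t-t')/t$ for $t'\le t$. Also, $\int\AV_\alpha(W)\,d\mu=2-\int_{-2}^2g_\mu(F_W(y))\,dy$ when $|W|\le2$. Hence
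\[
U_n\le C\Lambda\sup_{0<t\le1}t^{1/p}\min\bigl\{1,\sqrt{\epsilon\log(e/t)/t}\bigr\}.
\]
We may assume $\epsilon\le1$. For $p<2$ the supremum is at most $C\sqrt\epsilon$. For $p\ge2$, splitting the range at $t_0=\epsilon\log(e/\epsilon)$ bounds it by $t_0^{1/p}$. \qed

\subsection*{Proof of Proposition~\ref{prop:first}}

The definitions give $1\le\lambda\le n^{1/2-\gamma}$, $N\ge n^{1-2\gamma}$ and, for large $n$,
\begin{equation}\label{eq:orders}
h^s\le r_n,\quad m^{-1/2}\asymp\sqrt\ell\,r_n,\quad T^{-1}\asymp r_n,\quad Nm\asymp n,\quad \alpha_0^{-1}\le\min\{\lambda^{1/4},n^{\gamma/4}\}.
\end{equation}
In particular, $m\ge cn^{2\gamma}/\log n$. We repeatedly use that any power of $\ell$ is at most a constant times any positive power of $\lambda$.

\smallskip
\noindent\textit{Step 1: Approximation.}
The function $\bar\theta(x)=\Xi_I^\top\Sigma_I^{-1}\mathbf b(x)$ is the cellwise $L_2(P)$ projection of $\theta$ on polynomials. The projection reproduces piecewise polynomials. It is bounded on $L_q$, because its value at $f$ on a cell $I$ is at most $C\,\EE[|f(X)|\mid X\in I]$ in absolute value. By \cite[Section~4]{DP}, any $f\in L_q$ is within $C\sup_{|u|\le h}\|\Delta_u^{\bar s}f\|_q$ in $L_q$ of a piecewise polynomial of coordinate degree less than $\bar s$ on the dyadic cubes of side $h$. Thus $\|\bar\theta-\theta\|_q\le Ch^s$. Since $\Psi_a$ is Lipschitz, the first claim follows.

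\smallskip
\noindent\textit{Step 2: Likely events.}
Let $E_I=|m^{-1}\sum_jS_{Ij}-\vartheta_I|$. For large $n$, the following hold together with probability at least $1-1/(2n)$:
\begin{itemize}
\item[(a)] every cell contains at least $2m$ points of the estimation sample and at most $Cm$ of $X_1,\dots,X_n$;
\item[(b)] $\max_I|\hat\vartheta_I-\vartheta_I|\le C\sqrt{\log n/m}$;
\item[(c)] $\Rad_n(\Pi)\le\mathfrak r+C\sqrt{\log n/n}$;
\item[(d)] $N^{-1}\sum_IE_I^k\le Cm^{-k/2}$ for $k=4$ and $k=2q$.
\end{itemize}
Indeed, (a) follows from Chernoff's bound and (c) from McDiarmid's inequality. Given the cell labels of the estimation sample, the batches consist of independent draws from $P(\cdot\mid X\in I)$. Hoeffding's inequality then gives (b) and bounds every moment of $\sqrt mE_I$. By the Marcinkiewicz--Zygmund and Markov inequalities, the average of $(\sqrt mE_I)^k$ exceeds its mean by $1$ with probability $O(N^{-j})$ for every $j$. This gives (d).

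Let $\xi_a^*(x)=\nabla\Psi_{a,x}(\hat\vartheta_I)\cdot(\vartheta_I-\hat\vartheta_I)$. By (b) and Taylor's theorem, for $x\in I$,
\begin{equation}\label{eq:taylor}
|\xi_a^*|^2+|\hat w_a+\xi_a^*-\bar w_a|\le\frac{C\log n}m,\qquad |\check w_a-\bar w_a|\le CE_I+\frac{C\log n}m.
\end{equation}

\smallskip
\noindent\textit{Step 3: Levels $\alpha\le\alpha_0$.}
By (a), $P_n(X\in I)\le C/N$. Hence (d) and \eqref{eq:taylor} give $\|\check w_\pi-\bar w_\pi\|_{L_{2q}(P_n)}\le Cm^{-1/2}$ for all $\pi$. By \eqref{eq:Lip} with exponent $2q$, the error at level $\alpha$ is at most
\[
C\alpha^{-1/(2q)}m^{-1/2}\le C\alpha^{-1/q}\lambda^{-\gamma/(4q)}\sqrt\ell\,r_n\le C\alpha^{-1/q}r_n.
\]
If $\lambda=1$, then $\alpha_0=1$ and we are done. From now on $\lambda>1$, so that $\mathfrak r=n^{-\gamma}/\lambda$.

\smallskip
\noindent\textit{Step 4: Bias and truncation.}
Condition on $Z_1,\dots,Z_n$, the cell labels and the first batches, with (a)--(c) in force. Put
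\[
e_a(y,x)=\hat H_a(y,x)-H(y-\bar w_a(x)),\qquad M=\lambda^{1/4}m^{-1/2}.
\]
The scores $\xi_{a1},\dots,\xi_{am}$ are independent with mean $\xi_a^*$, so $\EE\hat H_a=F(y-\hat w_a;\xi_a^*,\dots,\xi_a^*)$. The function $H$ is $1$-Lipschitz. Lemma~\ref{lem:prod}, first with $z=|\xi_a^*|$ and then with $z=b$, and \eqref{eq:taylor} give
\[
|\EE e_a|\le\frac{C\log n}m,\qquad |e_a|\le CE_I+\frac{C\log n}m+C\sqrt{\frac\ell m}\,\exp(\ell/8)\le C(E_I+M).
\]
Let $e_a^\circ=e_a1\{E_I\le M\}$. Then $|e_a^\circ|\le CM$ and $|e_a-e_a^\circ|\le CE_I^4/M^3$. Since $m^{-2}M^{-3}=m^{-1/2}\lambda^{-3/4}$,
\begin{equation}\label{eq:bias}
|\EE e_a^\circ|\le C\log n/m+Cm^{-1/2}\lambda^{-3/4}.
\end{equation}
On (d), the $P_n$-average of $\sup_{a,y}|e_a-e_a^\circ|$ is also at most $Cm^{-1/2}\lambda^{-3/4}$.

\smallskip
\noindent\textit{Step 5: Uniformity over policies.}
Fix $y\in\mathcal Y$ and define
\[
\eta_I(\pi)=\frac1n\sum_{i:X_i\in I}\bigl\{e^\circ_{\pi(Z_i)}(y,X_i)-\EE e^\circ_{\pi(Z_i)}(y,X_i)\bigr\}.
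\]
These processes are centered and independent across cells. Let $\pi_I=(\pi(Z_i))_{i:X_i\in I}$. By (a) and the Cauchy--Schwarz inequality, $|\eta_I(\pi)-\eta_I(\pi')|\le L_0\|\pi_I-\pi'_I\|_2$ with $L_0=CM\sqrt m/n$. Under this condition, Maurer's vector contraction inequality \cite{Maurer} states that
\[
\EE_\sigma\sup_\pi\sum_I\sigma_I\eta_I(\pi)\le\sqrt2\,L_0\,\EE_\sigma\sup_\pi\sum_{i=1}^n\sigma_i\pi(Z_i).
\]
Symmetrization over cells therefore gives $\EE\sup_\pi\pm\sum_I\eta_I(\pi)\le C\lambda^{1/4}\Rad_n(\Pi)$ for either sign. Replacing the second batch in one cell changes these suprema by at most $CMm/n$, and $N(Mm/n)^2\le C\lambda^{1/2}/n$. McDiarmid's inequality, a union bound over the $6n+1$ points of $\mathcal Y$, and (c) now give
\[
\sup_{\pi,y}\Bigl|\sum_I\eta_I(\pi)\Bigr|\le C\lambda^{1/4}\bigl(\mathfrak r+\sqrt{\log n/n}\bigr)
\]
with conditional probability at least $1-1/(2n)$. On the intersection of this event with (d), Step~4 and \eqref{eq:orders} yield
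\begin{equation}\label{eq:fluct}
\frac1{\alpha_0}\sup_{\pi,y}|P_ne_\pi(y,\cdot)|\le C\Bigl(\frac{n^{-\gamma}}{\sqrt\lambda}+\sqrt{\frac{\lambda\log n}n}+\frac1{\sqrt{m\lambda}}+\frac{n^{\gamma/4}\log n}m\Bigr)\le Cr_n.
\end{equation}
For the last inequality, the powers of $\lambda$ absorb the powers of $\ell$ in the first and third terms. The second and fourth terms are polynomially smaller than $n^{-\gamma}$, because $\lambda\le n^{1/2-\gamma}$, $\gamma<1/2$ and $m\ge cn^{2\gamma}/\log n$.

\smallskip
\noindent\textit{Step 6: Levels $\alpha>\alpha_0$.}
Let $W$ have the distribution of $\bar w_\pi$ under $P_n$. By \eqref{eq:fluct}, $\hat A_\alpha(\pi)$ is within $Cr_n$ of
\[
\tilde A_\alpha=\max_{y\in\mathcal Y}\{y-\alpha^{-1}\EE H(y-W)\}.
\]
Jensen's inequality gives $H(y)\ge y_+$, so $\tilde A_\alpha\le\AV_\alpha(W)$. For the other direction, let $y^*\in[-2,2]$ attain \eqref{eq:RU}, and put $u=\alpha^{-1/q}/T$. By \eqref{eq:orders}, $u\le1/2$ for large $n$. Choose $y\in\mathcal Y\cap[y^*-u-1/n,\,y^*-u]$. Then
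\[
H(y-W)\le(y^*-W)_++\EE(|\zeta|/T-u)_+\le(y^*-W)_++u\,\frac{\EE|\zeta|^q}{(Tu)^q}.
\]
Since $(Tu)^{-q}=\alpha$, we get $\tilde A_\alpha\ge\AV_\alpha(W)-Cu-1/n$. Finally, $u+1/n\le C\alpha^{-1/q}r_n$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

The regret of a maximizer is at most twice the uniform error of the criterion it maximizes. Part (i) thus follows from Proposition~\ref{prop:known}(i). For (ii), write
\[
|\hat\rho(\pi)-\rho(w_\pi)|\le|\hat\rho(\pi)-\rho_n(\bar w_\pi)|+|\rho_n(\bar w_\pi)-\rho(\bar w_\pi)|+|\rho(\bar w_\pi)-\rho(w_\pi)|.
\]
By Proposition~\ref{prop:first} and \eqref{eq:Lip}, the first and third terms are at most $C\Lambda r_n$. For the second, apply Proposition~\ref{prop:known}(i) to the nonrandom functions $\bar w_0,\bar w_1$. Contraction gives $\Rad_n(\mathcal F)\le4\Rad_n(\Pi)$, and $G(4t)\le4G(t)$. Moreover, $\ell\asymp\log(e+n^{-\gamma}/\mathfrak r)$. Regret never exceeds $2$, so enlarging $C$ covers $n<n_0$. Part (iii) follows in the same way from Proposition~\ref{prop:known}(ii). \qed

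\subsection*{Proof of Lemma~\ref{lem:hidden}}

Fix $q>p$ and an integer $k\ge q$. On $L_q$, the functional $\rho'$ is monotone, translation invariant, positively homogeneous and Lipschitz for $\mathsf d_q$. Additivity of quantile functions gives $\AV_\alpha(W)\le\AV_\alpha(W\wedge1)+\EE(W-1)_+$. Multiplying by $t$, using \eqref{eq:Kus} and letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:uppertail}
\rho'(W)\le\rho'(W\wedge1)+\EE(W-1)_+ .
\end{equation}

\smallskip
\noindent\textit{Step 1: Matching $k$ moments in the upper tail.}
Choose a distribution $Q$ on $[-1,1]$ with mean zero and $\rho'(Q)<0$. For $R>1$, let $\upsilon_R$ be the signed measure on $\{R,2R,\dots,(k+1)R\}$ whose moments of orders $0,\dots,k$ equal those of $Q-\delta_0$. Its weights $x_i$ solve the Vandermonde system
\[
\sum_{i=1}^{k+1}x_i\,i^j=R^{-j}\int y^j\,d(Q-\delta_0),\qquad 0\le j\le k.
\]
The right side vanishes for $j=0,1$. Hence the positive and negative parts $\upsilon_R^\pm$ have the same mass $z=O(R^{-2})$. The distributions
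\[
Q_0=\frac{\delta_0+\upsilon_R^+}{1+z},\qquad Q_1=\frac{Q+\upsilon_R^-}{1+z}
\]
have the same first $k$ moments. Monotonicity gives $\rho'(Q_0)\ge0$. By \eqref{eq:uppertail},
\[
\rho'(Q_1)\le\rho'\Bigl(\frac{Q+z\delta_1}{1+z}\Bigr)+(k+1)Rz\longrightarrow\rho'(Q)<0\qquad(R\to\infty).
\]
Fix $R$ so large that $\rho'(Q_1)<\rho'(Q_0)$.

\smallskip
\noindent\textit{Step 2: Matching low frequencies.}
Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. For $K>1$, let $f_K$ be the convolution of $Q_0-Q_1$ with $K^{-1}\chi(\cdot/K)$. The measure $Q_0-Q_1$ has compact support and annihilates polynomials of degree at most $k$. Taylor's theorem therefore gives $|f_K(y)|\le C_jK^{-k-2}(1+|y|/K)^{-j}$ for every $j$, and so
\[
\int(1+|y|^q)|f_K(y)|\,dy=O(K^{q-k-1})\longrightarrow0 .
\]
Let $z'=\int f_K^+=\int f_K^-$, and put
\[
\nu_0=\frac{Q_0+f_K^-\,dy}{1+z'},\qquad\nu_1=\frac{Q_1+f_K^+\,dy}{1+z'} .
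\]
These distributions have all moments, and their characteristic functions agree on $[-1/K,1/K]$. They converge in $\mathsf d_q$ to $Q_0$ and $Q_1$, so $\rho'(\nu_1)<\rho'(\nu_0)$ for large $K$. Dividing the underlying variables by $K$ preserves this inequality and makes the characteristic functions agree on $[-1,1]$.

Finally, $u\mapsto\rho'(\nu_u)$ is continuous, and its largest maximizer $u^*$ on $[0,1]$ is less than $1$. Replace $\nu_0$ by $\nu_{u^*}$. \qed

\subsection*{Proof of Theorem~\ref{thm:minimax}}

The rule $\hat\pi$ does not depend on $\delta$, and $\Omega_p(k\epsilon)\le k\,\Omega_p(\epsilon)$ for $k\ge1$. Integrating Theorem~\ref{thm:upper}(iii) over $\delta$ gives the upper bound in \eqref{eq:rate}.

For the lower bounds, allow any $\ell\in[1,2\log n]$, and define $h$, $N$ and the cells from it as in Section~\ref{s31}. Group the cells into $B$ blocks of equal size. A \emph{block policy} is one that is constant on each block. Steps 1--3 prove the following.

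\smallskip
\noindent\textit{Claim.} There is a constant $K_0$ with this property. For every $C_2$ there are $c>0$ and $n_0$ such that $\Reg_n^*(\Pi)\ge c(n\ell)^{-\gamma}$ whenever $n\ge n_0$, $\log(N/B)\le C_2\ell$, $\Pi$ contains all block policies, and $\operatorname{VC}(\Pi)\le N/K_0$.

\smallskip
\noindent\textit{Step 1: A prior.}
Take $\nu_0,\nu_1$ from Lemma~\ref{lem:hidden}, and put
\[
\Gamma=\rho'(\nu_0)-\max_{1/4\le u\le1}\rho'(\nu_u)>0,\qquad\eta=\Gamma/(16L_\rho).
\]
Draw a block policy $\omega\in\{0,1\}^B$ uniformly. Given $\omega$, draw independent variables $\xi_{aI}$, from $\nu_0$ if $\omega$ assigns $a$ to cell $I$ and from $\nu_1$ otherwise. By Markov's inequality, for some constant $C_1$ the event
\begin{equation}\label{eq:good1}
N^{-1}\sum_{a,I}(1+|\xi_{aI}|)^{(\bar s+1)q}\le C_1
\end{equation}
has probability at least $0.95$. Choose a smooth $\psi:(0,1)^d\to[0,1]$ with compact support such that $C_1\operatorname{vol}\{\psi\ne1\}\le\eta^q$. Let $\psi_I$ be its rescaling to $I$. Put $\tau=c_1h^s$, where $c_1\le1/2$ will be chosen small.

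Let $X$, $Z_0$ and $\varepsilon$ be independent and uniform, and let $v(j,x)=(j+1)/(J+2)$. For $X\in I$, set
\[
Y_a=\operatorname{sign}(Y_a^*),\qquad Y_a^*=\tau\xi_{aI}\psi_I(X)+N_a,
\]
where $N_0,N_1$ are standard normal and independent of everything else. Then $w_a=\Upsilon(\tau\xi_{aI}\psi_I)$ on $I$, where $\Upsilon=2\Phi-1$ and $\Phi$ is the normal distribution function. The functions $\operatorname{MTR}_a(x,u)$ do not depend on $u$, and each coordinate of $\theta$ is either constant or a multiple of $w_0$ or $w_1$.

Each $w_a$ is smooth. On $I$ it is bounded by $\tau|\xi_{aI}|$, and its derivatives of order $\bar s$ are bounded by $C\tau h^{-\bar s}(1+|\xi_{aI}|)^{\bar s}$. On \eqref{eq:good1}, therefore,
\[
\|\Delta_u^{\bar s}w_a\|_q\le C\tau\min\{1,(|u|/h)^{\bar s}\}\le Cc_1|u|^s.
\]
For small $c_1$, the model thus belongs to $\mathcal P$ on this event.

\smallskip
\noindent\textit{Step 2: Mistakes are costly.}
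Let $u(\pi)=P(\pi(Z)\ne\omega(X))$, and let $\xi_\pi(Z)=\xi_{\pi(Z),I}$ for $X\in I$. Let $F_\pi$ be the distribution function of $\xi_\pi(Z)$ with the $\xi_{aI}$ held fixed. Given $\omega$, its prior mean $\bar F_\pi$ is the distribution function of $\nu_{u(\pi)}$.

Draw one point $Z_I$ from each cell independently, according to $P(\cdot\mid X\in I)$. Then $F_\pi(y)$ is the conditional mean of $N^{-1}\sum_I1\{\xi_\pi(Z_I)\le y\}$ given the $\xi_{aI}$. Given $\omega$, the summands are independent, and each is affine in $\pi(Z_I)$ with coefficients bounded by $1$. Jensen's inequality, symmetrization, contraction and the VC bound of Section~\ref{s3} give
\[
\EE\sup_\pi|F_\pi(y)-\bar F_\pi(y)|\le C\sqrt{\operatorname{VC}(\Pi)/N}\le CK_0^{-1/2}.
\]
The same expectation is at most $2(\nu_0+\nu_1)(\{|\xi|\ge|y|\})$, because the tail of $F_\pi$ beyond $y$ is at most $N^{-1}\sum_{a,I}1\{|\xi_{aI}|\ge|y|\}$.

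Next, $|x-x'|^q\le q2^{q-1}|\int_x^{x'}|y|^{q-1}dy|$ for real $x,x'$. Applied to the quantile coupling, this gives
\[
\mathsf d_q(F_\pi,\bar F_\pi)^q\le q2^{q-1}\int|y|^{q-1}|F_\pi(y)-\bar F_\pi(y)|\,dy.
\]
By dominated convergence and Markov's inequality, we can fix $K_0$, independently of $C_2$, such that
\begin{equation}\label{eq:good2}
\sup_{\pi\in\Pi}\mathsf d_q(F_\pi,\nu_{u(\pi)})\le\eta
\end{equation}
with probability at least $0.95$.

Put $\tau'=\Upsilon'(0)\tau$ and $\rho^{\tau}(W)=\rho(\tau'W)/\tau'$. Since $|\Upsilon(y)-\Upsilon'(0)y|\le y^2$, the event \eqref{eq:good1} and the choice of $\psi$ give $\|w_\pi/\tau'-\xi_\pi\|_q\le\eta+C\tau\le2\eta$ for large $n$. The functional $\rho^\tau$ is $L_\rho$-Lipschitz. By Dini's theorem, $\rho^\tau(\nu_u)\to\rho'(\nu_u)$ uniformly in $u$ as $\tau\downarrow0$. On \eqref{eq:good1} and \eqref{eq:good2}, we conclude that $|\rho(w_\pi)/\tau'-\rho'(\nu_{u(\pi)})|\le\Gamma/4$ for all $\pi\in\Pi$ and large $n$. Since $\omega\in\Pi$ and $u(\omega)=0$,
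\begin{equation}\label{eq:costly}
u(\pi)\ge1/4\quad\Longrightarrow\quad\Reg_\rho(\pi)\ge\tau'\Gamma/2 .
\end{equation}

\smallskip
\noindent\textit{Step 3: Mistakes are unavoidable.}
Condition on all $(Z_i,\varepsilon_i)$, $i\le2n$, which are independent of the prior. With probability tending to one, every cell contains at most $4nh^d$ observations. Work on this event, and reveal all the latent indices $Y_{ai}^*$ to the planner.

Given $\xi_{aI}$, the indices for arm $a$ in cell $I$ form a normal vector with identity covariance and mean $\xi_{aI}\mathbf v$, where
\[
|\mathbf v|^2\le4nh^d\tau^2\le\varsigma^{-2},\qquad\varsigma^2\triangleq\ell/(4c_1^2)\ge1 .
\]
This vector can be simulated from one draw of $\mathcal N(\xi_{aI},\varsigma^2)$: multiply the draw by $\mathbf v$ and add independent centered normal noise with covariance $\mathrm{Id}-\varsigma^2\mathbf v\mathbf v^\top$. The total variation distance between its laws under $\nu_0$ and $\nu_1$ is therefore at most $\|f\|_1$, where $f$ is the density of $(\nu_0-\nu_1)*\mathcal N(0,\varsigma^2)$.

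The Fourier transform $\hat f$ vanishes on $[-1,1]$. Elsewhere, $|\hat f(t)|+|\hat f'(t)|\le C\varsigma^2|t|e^{-\varsigma^2t^2/2}$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\|f\|_1\le C\bigl(\|\hat f\|_2+\|\hat f'\|_2\bigr)\le Ce^{-\varsigma^2/4}.
\]
Changing one coordinate of $\omega$ affects $2N/B$ independent vectors. It changes the law of the data by at most $C\exp\{C_2\ell-\ell/(16c_1^2)\}\le0.1$ in total variation, if $c_1$ is small.

For any procedure $\pi_n$, the share of a block that it treats is a randomized test of that coordinate of $\omega$. Its average error is at least $0.45$. Averaging over blocks and removing the conditioning gives $\EE u(\pi_n)\ge0.4$ for large $n$. Hence $\Pr(u(\pi_n)\ge1/4)\ge0.2$. With probability at least $0.1$, this occurs together with \eqref{eq:good1} and \eqref{eq:good2}, and then the model lies in $\mathcal P$. By \eqref{eq:costly}, $\Reg_n^*(\Pi)\ge\tau'\Gamma/20\asymp(n\ell)^{-\gamma}$. This proves the claim.

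\smallskip
\noindent\textit{Step 4: Two applications of the claim.}
For part (ii), take $\ell=\log n$ and $B=1$. For large $n$ we have $N\ge(n\log n)^{1-2\gamma}\ge K_0\operatorname{VC}(\Pi)$, so the claim applies.

For the second term of \eqref{eq:rate}, take $\ell=\log(e+n^{1-2\gamma}/V)$. Let $B$ be the largest power of $2$ not exceeding $\min\{V,N/K_0\}$, and let $\Pi$ be the class of block policies. Then $\operatorname{VC}(\Pi)=B$ and $N/B\le2\max\{N/V,K_0\}\le C\ell e^\ell$. The claim applies again.

\smallskip
\noindent\textit{Step 5: The first term of \eqref{eq:rate}.}
Let $G_0(t)=-\rho(-1_A)$ for $\Pr(A)=t$. This function is nondecreasing, and $t\le G_0(t)\le\Lambda t^{1/p}$. Keep the selection equation of Step~1, and set $Y_1=0$ and $Y_0=-1$.

Fix an integer $K\ge16$ and $\epsilon\in(0,1/2]$ with $8n\epsilon^2\le VK\log K$. For $0<x\le x_0\triangleq1/(4K)$, put $t=x/(1-\epsilon)\le1/(2K)$. Take disjoint sets $A_{jk}\subset[0,1]^d$, for $j\le V$ and $k\le K$, each of volume $t/V$. Let $\Pi$ consist of the policies that treat everyone except one set $A_{jk}$ for each $j$. A shattered set lies in the union of the $A_{jk}$ and has at most one point for each $j$, so $\operatorname{VC}(\Pi)\le V$.

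Draw $\omega\in\{1,\dots,K\}^V$ uniformly. Let the density of $X$ be $1-\epsilon$ on each $A_{j\omega_j}$, $1$ on the other sets $A_{jk}$, and constant elsewhere. It lies in $[1/2,2]$, so the model belongs to $\mathcal P$. Changing one coordinate of $\omega$ gives Kullback--Leibler divergence
\[
2n\,\frac tV\,\epsilon\log\frac1{1-\epsilon}\le\frac{2n\epsilon^2}{VK}\le\frac{\log K}4 .
\]
By Fano's inequality, any procedure misses each $\omega_j$ with probability at least $1/2$. It therefore misses at least a quarter of them with probability at least $1/3$. In that case it leaves a mass of at least $x(1+\epsilon/4)$ untreated, while the best policy leaves $x$. The left side of \eqref{eq:rate} is thus at least
\[
\tfrac13\{G_0(x(1+\epsilon/4))-G_0(x)\}\qquad\text{for every }x\le x_0 .
\]
For fixed $\eta_0\in(0,1)$, a geometric sequence with ratio $1+\epsilon/4$ passes from $\eta_0x_0$ to beyond $x_0$ in $O(1/\epsilon)$ steps. Telescoping gives the lower bound $c\,\epsilon\{G_0(x_0)-G_0(\eta_0x_0)\}$.

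With $K=16$, $\epsilon=\frac12\sqrt{V/n}$ and $\eta_0$ small, this is at least $c\sqrt{V/n}$. For $p\ge2$, take $\epsilon=1/2$ and the least $K\ge16$ with $K\log K\ge2n/V$. Then $x_0\asymp(V/n)\log(en/V)$, and the bound is at least $c\,(c_0-\Lambda\eta_0^{1/p})\,x_0^{1/p}$. For small $\eta_0$, this is of order $\Omega_p(V/n)$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Lemma~\ref{lem:class}(i) gives Assumption~\ref{a:tail} in all three cases. Part (i) is then Theorem~\ref{thm:minimax}(i). In (ii), $\rho$ is coherent, and $-\rho(-1_A)=t+c_*(1-t)t^{1/p}\ge c_*t^{1/p}/2$ for $t=\Pr(A)$, so the same theorem applies. In (iii), $1/\max\{2,p\}>\gamma$, so $\Omega_p(V/n)$ is negligible for fixed $V$. Combine Theorems~\ref{thm:upper}(iii) and~\ref{thm:minimax}(ii). \qed

\end{document}
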